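# Distribution-Free Replicable Prediction Sets Are Rank Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal procedure is $\rho$-replicable if two analysts with independent samples and a common seed deploy the identical classifier with probability at least $1-\rho$. This is known to be achievable under a margin condition on the score density. We determine what is achievable without one.

For every procedure there is a sequence of increasing rescalings of the scores along which an agreed classifier behaves as a *rank rule*. Such a rule sees only how the test scores are ordered among themselves and among scores that both analysts hold. This gives the exact minimax set size over the rescalings of any tie-free distribution, for every $\rho>0$. Without shared data, an optimal procedure is unrestricted with probability $\rho$ and otherwise sees only the ranking of the labels, as top-$k$ prediction does. At miscoverage level $\alpha$ and any $\rho<1-\alpha$, replicable prediction intervals have infinite expected length at every distribution with a positive response density.

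A public pilot removes the obstruction. With $m$ public and $n$ private points, exact coverage and replicability both hold without a margin condition. For regular scores the minimax excess set size is of order $m^{-2}+(m+n\rho^2)^{-1}$.

## 1 Introduction

Split conformal prediction is valid for every distribution, and its sets do not change when the score is replaced by an increasing function of itself. For these reasons it can be applied to a model whose scores have no known meaning.

Papamichalis, Ruane and Papamichalis (2026) added a third requirement: independent calibrations should produce the same classifier. They proved that agreement with probability one forces a procedure to ignore its data. For agreement with probability $1-\rho$ they gave ReCal, which rounds the threshold up to a shared random grid. Its replicability guarantee needs bounds on the score density near the target quantile. They also proved lower bounds for threshold calibrators, including a coverage inflation of order $1/(\rho\sqrt n)$. Their lower bounds leave open general set-valued outputs, procedures that retrain the model, and costs measured in expectation.

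**Questions.** Which classifiers can be replicated when nothing is assumed about the scale of the scores? If a seed is insufficient, what must the analysts share? What is the resulting cost in expected set size?

**Answers.** In the worst case over scales, only rank rules can be replicated (Theorem 1). This holds for every procedure and every sample size, even when the analysts exchange a bounded number of bits. The best guaranteed set size is exactly that of an oracle which must use a rank rule with probability $1-\rho$ (Theorem 2). With $K$ labels and no shared data, it can exceed the optimal size by a factor of order $\sqrt K$.

The analysts need shared data, and a small amount suffices. Calibrating on the grid formed by a public pilot gives exact coverage and replicability for every continuous score law (Theorem 3). The expected size then exceeds the optimum by order $m^{-2}+(m+n\rho^2)^{-1}$, and no set-valued procedure does better (Theorem 4). So $m$ public points make about $m^2/\rho^2$ private points useful, and further private points do not improve the rate.

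**Why agreement is so restrictive.** When the analysts agree, their classifier can be evaluated from the second analyst's data alone. Now vary one point of the first analyst and one test score. The indicator of "they agree and the label is included" is a function of the first variable times a function of the second. An average of such products cannot consistently detect which variable is larger. A calibrated threshold needs exactly this comparison.

**Contributions.** **(C1)** A structure theorem for agreement and the exact size frontier (Theorems 1 and 2). **(C2)** Impossibility of replicable two-sided training-conditional coverage and of replicable finite prediction intervals, for arbitrary measurable outputs (Corollaries 1 and 2). **(C3)** A calibrator that needs no density bounds, the minimax cost in public and private samples, and the exact pilot size required for a coverage band (Theorems 3 and 4, Proposition 1).

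## 2 Related work

**Replicability.** The definition is due to Impagliazzo et al. (2022). Replicable algorithms can be made private (Ghazi et al., 2021; Bun et al., 2023), and thresholds on an infinite domain cannot be learned privately (Bun et al., 2015; Alon et al., 2019). These results already exclude replicable distribution-free quantile estimation, and they are the closest precedents for Section 4. They show that a task fails on some hard distribution. Theorems 1 and 2 identify the performance that remains, exactly, for every distribution up to rescaling and every $\rho$.

Public data are known to remove the barrier for private and replicable learning (Beimel et al., 2013; Alon, Bassily and Moran, 2019; Hopkins et al., 2025). The idea of taking candidate thresholds from public points comes from that work. Alon, Bassily and Moran also show that order $1/\varepsilon$ public points are needed for private learning to accuracy $\varepsilon$. Recent sharp bounds on replicable sample complexity concern finite classes and finite-dimensional models (Zhang, 2026; Feldman et al., 2026).

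**Proof techniques.** Using Ramsey's theorem to make an algorithm order-invariant goes back to Yao (1981) and Moran et al. (1985), and it is central in Alon et al. (2019). That inner products cannot encode an infinite order is classical (Grothendieck, 1952; Krivine and Maurey, 1981). We use the quantitative argument of Kwapień and Pełczyński (1970). The new step is to apply this fact to the agreement event itself.

**Conformal prediction.** We use the smoothed ranks of Vovk et al. (2005) and the optimal sets of Sadinle et al. (2019). Corollary 2 parallels the impossibility of distribution-free conditional coverage (Vovk, 2012; Lei and Wasserman, 2014).

## 3 Preliminaries: procedures and rank rules

**Data.** Let $(X,Y)\in\mathbb R^d\times[K]$, $p=1-\alpha\in(0,1)$ and $\alpha_0=\min\{\alpha,p\}$. For a frozen model, $d=K$ and $X_y$ is the nonconformity score of label $y$. Alternatively $X$ is a feature vector and the procedure includes training. Let $\mathcal P$ be the class of laws under which the coordinates of $X$ are atomless and almost surely distinct.

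**Procedures.** A procedure $\mathcal A$ receives a private sample $\mathcal D\sim P^{\otimes n}$, a public pilot $W\sim P^{\otimes m}$ and a seed $r$, all independent. We allow $m=0$. Its output $v$ encodes a set map $\mathcal C_v$, and we write $\widehat{\mathcal C}$ for the deployed map. All maps are jointly measurable.

Agreement is any measurable equivalence relation $\equiv$ on outputs such that $v\equiv v'$ implies $\mathcal C_v=\mathcal C_{v'}$. Our constructions achieve equality of outputs.

The procedure is *valid* if $\mathbb P[Y\in\widehat{\mathcal C}(X)]\ge p$ for a fresh test pair. It is *$\rho$-replicable* if two runs with the same $(W,r)$ and independent private samples agree with probability at least $1-\rho$. Let $\mathfrak A(n,m,\rho)$ be the set of procedures with both properties for every $P\in\mathcal P$. Write $\operatorname{size}_P(\mathcal A)=\mathbb E|\widehat{\mathcal C}(X)|$.

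**Order.** A *rescaling* is a strictly increasing $\phi:\mathbb R\to\mathbb R$, applied to every real coordinate. The law of $(\phi X,Y)$ is $\phi P$. The *order type* of a real vector is the list of all comparisons between its entries.

A *rank rule* is a set map $x\mapsto T(w,x)$, where the table $T$ assigns a label set to each order type of the coordinates of $x$ and of the pilot inputs. The set $\mathcal T$ of tables is finite.

**Definition 1 (Rank frontier).** A *$\rho$-mixture* for $P$ consists of a kernel $\sigma(\cdot\mid w)$ on $\mathcal T\cup\{\star\}$ with $\mathbb E\,\sigma(\star\mid W)\le\rho$, and a measurable function $g(w,x,y)\in[0,1]$. It draws a symbol from $\sigma(\cdot\mid W)$. If the symbol is a table, it deploys that rank rule. If the symbol is $\star$, it includes $y$ at $x$ with probability $g(W,x,y)$.

Let $\Lambda_{m,\rho}(P)$ be the infimum of expected size over $\rho$-mixtures with coverage at least $p$. The unrestricted optimum is $\Lambda^*(P)=\Lambda_{m,1}(P)$.

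## 4 Agreement forces a rank rule

We first work with fixed data. Let $z=(s,s',w,x)\in\mathbb R^N$ list the real coordinates of the two private samples, the pilot and the test input. The four blocks may have any lengths. The analysts may use different maps and may receive a message $\mu=\mu(s,s',w,r)$ from a finite set $[Q]$:
$$V=A(s,w,r,\mu),\qquad V'=A'(s',w,r,\mu).$$
An *agreement functional* is a function
$$\Psi(z)=\mathbb E_r\big[\mathbf 1\{V\equiv V'\}\,\Gamma(V,x,r)\big],$$
where $\Gamma$ is measurable, takes values in $[0,1]$, and is constant on agreement classes. The main example is $\Gamma=\mathbf 1\{y\in\mathcal C_V(x)\}$.

**Theorem 1 (Structure of agreement).** Fix finitely many measurable functions $\mathbb R^N\to[0,1]$. There are random rescalings $\phi_1,\phi_2,\dots$, each a piecewise translation, such that the following holds for each function $\Psi$ in the family, at all vectors with distinct entries.

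*(a)* The limit $\psi(z)=\lim_j\mathbb E\,\Psi(\phi_jz)$ exists and depends only on the order type of $z$.

*(b)* If $\Psi$ is an agreement functional, then $\psi(s,s',w,x)=\psi(s,s',w,\tilde x)$ whenever $(w,x)$ and $(w,\tilde x)$ have the same order type.

(Proof: Appendix A.)

By (b), an agreed classifier cannot compare a test score with any private score. The next result shows that this is the only restriction.

**Theorem 2 (Exact frontier).** For every $P\in\mathcal P$, $m\ge0$ and $\rho\in(0,1]$,
$$\inf_{n}\ \inf_{\mathcal A\in\mathfrak A(n,m,\rho)}\ \sup_\phi\ \operatorname{size}_{\phi P}(\mathcal A)=\Lambda_{m,\rho}(P).$$
The lower bound also holds for $\rho=0$. It uses validity and replicability only at the laws $\phi P$. (Proof: Appendix A.)

If a procedure's expected size is invariant under rescaling, as it is for split conformal, the lower bound holds at every $P$ with no supremum.

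For $m=0$, let $\Lambda^{\rm rk}(c)$ and $\Lambda^{\rm all}(c)$ be the least expected sizes at coverage $c$ of randomized rank rules and of randomized set maps. The frontier is then
$$\Lambda_{0,\rho}(P)=\inf\big\{(1-\rho)\Lambda^{\rm rk}(c)+\rho\Lambda^{\rm all}(c'):\ (1-\rho)c+\rho c'\ge p\big\}.$$
When a frozen model ranks the labels correctly, an optimal rank rule returns the top $k$ labels, with $k$ a randomized function of the ranking. It cannot use the model's confidence. When $d=1$, a rank rule ignores the input altogether.

**Remark 1 (Size of the loss).** Let $K=k^2$ with $1/k\le p$. With probabilities $p-1/k$, $1/k$ and $\alpha$, let the label be uniform on a uniformly random set of $1$, $k$ and $K$ labels, respectively. Let the scores be the negated conditional probabilities plus small i.i.d. uniform noise.

Covering the first two types shows $\Lambda^*\le2$. The ranking is independent of the type, so a rank rule of expected size $s$ has coverage at most $p-1/k+2s/K$. Any set map of expected size $s$ has coverage at most $p+s/K$. Hence $\Lambda_{0,\rho}\ge(1-\rho)\sqrt K/2$.

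Random sets can achieve accurate realized coverage without being informative, so one might hope to keep a coverage band by giving up efficiency. This also fails.

**Corollary 1 (No two-sided band).** Let a procedure without a pilot map $n$ scores in $[0,1]$ to an arbitrary measurable acceptance region $\widehat{\mathcal C}\subseteq[0,1]$. Suppose it is $\rho$-replicable for every absolutely continuous law $P$. Then for every $\epsilon\in(0,1/2)$,
$$\inf_P\ \mathbb P\big[\epsilon\le P(\widehat{\mathcal C})\le1-\epsilon\big]\le\rho.$$
(Proof: Appendix A.)

In particular, no calibrator meets the hypotheses of Theorem 3 of Papamichalis et al. (2026) when $\rho+\delta<1$, at any sample size. Their proof uses only one regular family, so their bound remains informative on margin classes.

**Corollary 2 (No finite prediction intervals).** Consider a real response and a procedure without a pilot whose prediction sets are arbitrary measurable subsets of $\mathbb R$. Suppose it is valid and $\rho$-replicable whenever the response has a conditional density. If $\rho<1-\alpha$, then
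$$\mathbb E\operatorname{Leb}(\widehat{\mathcal C}(X))=\infty$$
under *every* law whose conditional response density is everywhere positive. (Proof: Appendix A.)

The boundary $1-\alpha$ is sharp. Use the seed to deploy $[\min_iY_i,\max_iY_i]$ with probability $\rho$, and the empty set otherwise. This has coverage $\rho(n-1)/(n+1)$, so it is valid for $\rho>1-\alpha$ and large $n$.

## 5 PiCal: replicable calibration with a public pilot

Theorem 1 suggests placing the threshold at a pilot score. Let $d=K$ and $\mathcal C_\tau(x)=\{y:x_y\le\tau\}$. Let $F$ be the continuous distribution function of the true-label score $X_Y$.

> **Algorithm 1 (PiCal).** *Shared:* the true-label scores $W_{(1)}<\dots<W_{(\ell)}$ of the first $\ell\le m$ pilot points, the endpoints $W_{(0)}=-\infty$ and $W_{(\ell+1)}=+\infty$, and $U\sim\mathrm{Unif}[0,1]$. *Each analyst:*
>
> (1) counts the number $N_j$ of its true-label scores that are at most $W_{(j)}$;
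>
> (2) takes the largest $J\in\{1,\dots,\ell+1\}$ with $(1-U)N_{J-1}+U(N_J+1)\le p(n+1)$, or $J=0$ if there is none;
>
> (3) deploys $\mathcal C_\tau$ with $\tau=W_{(J)}$.

**Theorem 3 (Upper bound).** For every continuous $F$:

*(i)* coverage is exactly $1-\alpha$, conditionally on the pilot;

*(ii)* any $M\ge2$ analysts with independent samples all agree, except with probability at most $3(\ell+2/\alpha_0)\sqrt{\log(2M)/n}$;

*(iii)* $\mathbb E(F(\tau)-p)^2\le6/n+8/(\ell+1)^2$.

(Proof: Appendix B.)

ReCal can also use a pilot, to estimate a density, and its finite-sample guarantee then needs a prior bound on a density ratio. PiCal needs no such input, and its expected coverage inflation is zero. Part (ii) also limits selective recalibration: the chance that $M$ redraws offer any choice grows at most as $\sqrt{\log M}$.

## 6 Lower bounds: public and private samples

Write $\eta_y(x)=\mathbb P[Y=y\mid X=x]$. Comparing a threshold rule with the best set map requires an informative score. We use the following condition, which is invariant under rescaling.

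**Assumption 1 (Regular score).** There is a number $t$ such that, almost surely and for every $y$,
$$\eta_y(X)-t=\lambda_y(X)\,\big(p-F(X_y)\big)\qquad\text{for some }\lambda_y(X)\in[0,L].$$

Thus a score threshold is optimal, and labels near that threshold have probability near $t$. Let $\mathcal R_L\subseteq\mathcal P$ be the class of such laws. The assumption concerns efficiency only. Validity and replicability are still required on all of $\mathcal P$.

**Theorem 4 (Minimax set-size cost).** Fix $\alpha<1/2$, $K\ge2$ and $L\ge\max\{1/\alpha,\,12/(1-2\alpha)\}$. For all $n\ge1$, $m\ge0$ and $\rho\in[0,1/2]$,
$$\inf_{\mathcal A\in\mathfrak A(n,m,\rho)}\ \sup_{P\in\mathcal R_L}\big\{\operatorname{size}_P(\mathcal A)-\Lambda^*(P)\big\}\ \asymp\ \frac1{(1+m)^2}+\frac1{1+m+n\rho^2},$$
with constants depending only on $(\alpha,K,L)$. (Proof: Appendix C.)

The infimum covers all set-valued procedures. A pilot of order $\rho\sqrt n$ points gives excess size of order $1/(n\rho^2)$, the square of the inflation scale of upward rounding. No pilot of smaller order achieves this.

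For a training-conditional band, the required pilot size can be found exactly.

**Proposition 1 (Exact pilot size).** Let $0<\varepsilon<\alpha_0$ and $\rho,\delta>0$. Consider threshold calibrators with $m$ pilot scores that, for every continuous $F$, are $\rho$-replicable and satisfy $|F(\tau)-p|\le\varepsilon$ with probability at least $1-\delta$. If $(1-2\varepsilon)^m>\rho+\delta$, none exists for any $n$. If $(1-2\varepsilon)^m<\rho+\delta$, one exists for large $n$. (Proof: Appendix C.)

## 7 Discussion, limitations, and future work

To replicate a threshold, analysts need common reference points on the score axis. A density assumption supplies them, and so does a small public sample. Without either, only the ranking of the labels can be relied on.

There are three limitations. First, the rescalings come from Ramsey's theorem and are extreme. On a known grid of $R$ score values, quantiles can be found privately, and hence replicably, with a sample size polynomial in $\log^*R$ (Cohen et al., 2023; Bun et al., 2023). The bounds derived from Theorem 1 therefore concern guarantees that are uniform over real-valued scores, and procedures that are invariant under rescaling. They do not exclude methods that exploit a fixed floating-point format. Similarly, the infinite sets of Corollary 2 may be very rare at a given law.

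Second, the procedures approaching the frontier in Theorem 2 are tailored to $P$ and serve to show sharpness. PiCal is explicit, but we report no experiments, and the constants in Theorem 4 depend on $K$.

Third, PiCal uses a labeled pilot. We have not determined the finite-sample rate for an unlabeled one.

# Appendix

## A Proofs for Section 4

We use two classical results. *Ramsey's theorem* says that if the $N$-element subsets of an infinite set are finitely coloured, then some infinite subset has all its $N$-element subsets of one colour. *Hilbert's inequality* (Hardy et al., 1952, Chapter VIII) says that for real vectors $\xi,\zeta$,
$$\Big|\sum_{a\ne b}\frac{\xi_a\zeta_b}{a-b}\Big|\le\pi\|\xi\|_2\|\zeta\|_2 .$$

### A.1 Proof of Theorem 1

**Step 1: homogeneous cubes.** For $i\in\mathbb N^N$ with distinct entries, put
$$\bar\Psi(i)=\int_{[0,1]^N}\Psi(i+u)\,du.$$
At stage $j$, colour an $N$-element set by the values $\lfloor2^j\bar\Psi(i)\rfloor$, for all its orderings $i$ and all $\Psi$ in the family. Ramsey's theorem gives infinite sets $2\mathbb N\supseteq J_1\supseteq J_2\supseteq\cdots$, with $J_j$ monochromatic at stage $j$. Since the sets are nested, there is a function $\psi$ of the order type such that
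$$|\bar\Psi(i)-\psi(i)|\le2^{-j}\quad\text{whenever $i$ has distinct entries in }J_j. \tag{1}$$

**Step 2: the rescalings.** Cut $[-j,j)$ into consecutive intervals $[t_b,t_b+1/j)$, for $b=1,\dots,2j^2$. Choose $k_1<\dots<k_{2j^2}$ in $J_j$ and independent $U_b\sim\mathrm{Unif}[0,1]$. On the $b$th interval set
$$\phi_j(t)=k_b+U_b+(t-t_b).$$
Set $\phi_j(t)=t$ for $t<-j$, and $\phi_j(t)=t+k_{2j^2}+2$ for $t\ge j$. The $k_b$ differ by at least $2$, so $\phi_j$ is strictly increasing.

Fix $z$ with distinct entries. For large $j$ they lie in distinct intervals. The law of $\phi_jz$ is then within total variation $N/j$ of the uniform law on a cube $i+[0,1]^N$, where $i$ has entries in $J_j$ and the order type of $z$. By (1),
$$|\mathbb E\Psi(\phi_jz)-\psi(z)|\le N/j+2^{-j}.$$
This proves (a).

**Step 3: one swap.** Let $\Psi$ be an agreement functional. Take two order types that differ by swapping a coordinate of $s$ with a coordinate of $x$ adjacent to it in the order. Write $\psi_>$ for the value of $\psi$ when the $s$-coordinate is the larger, and $\psi_<$ for the other value.

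Fix $B\ge2$ and $j$. Place the other $N-2$ coordinates in $J_j$ in the prescribed order, leaving elements $l_1<\dots<l_B$ of $J_j$ in the gap where the pair belongs. Let $i^{ab}$ be the vector with the $s$-coordinate at $l_a$ and the $x$-coordinate at $l_b$.

Fix $u$ and $r$. At the point $i^{ab}+u$, the message $\mu_a$ and the first output $V_a$ depend only on $a$. The test input $x_b$ depends only on $b$. The possible second outputs $v'_q=A'(s',w,r,q)$, $q\in[Q]$, depend on neither. Since $\Gamma$ is constant on agreement classes, the integrand defining $\Psi$ equals
$$\sum_{q=1}^Q\mathbf 1\{\mu_a=q,\ V_a\equiv v'_q\}\cdot\Gamma(v'_q,x_b,r).$$
Each summand has the form $\xi_a\zeta_b$ with $\xi,\zeta\in[0,1]^B$. Apply Hilbert's inequality to each summand and average over $(u,r)$:
$$\Big|\sum_{a\ne b}\frac{\bar\Psi(i^{ab})}{a-b}\Big|\le\pi QB.$$
Let $j\to\infty$ and use (1). Since $\sum_{a>b}(a-b)^{-1}=B\sum_{k=2}^Bk^{-1}$, we get
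$$|\psi_>-\psi_<|\le\frac{\pi Q}{\sum_{k=2}^Bk^{-1}}.$$
Letting $B\to\infty$ gives $\psi_>=\psi_<$. Exchanging the roles of the analysts gives the same conclusion for a coordinate of $s'$.

**Step 4: many swaps.** Starting with the largest, move each coordinate of $x$ upward past all private coordinates that lie in the same gap between pilot coordinates. By Step 3, $\psi$ does not change. The final order type is determined by those of $(s,s',w)$ and $(w,x)$. This proves (b). ∎

### A.2 Two lemmas

**Lemma 1 (Distant test points).** Let $\Psi$ be an agreement functional with no pilot block. Suppose that, for all fixed private indices, $\bar\Psi(i)\to0$ as the test indices tend to infinity. Then $\psi=0$.

*Proof.* By Theorem 1(b), it suffices to consider order types in which the test coordinates are the largest. Fix private indices in $J_j$ and send the test indices to infinity within $J_j$. By (1), $\psi\le2^{-j}$, and $j$ is arbitrary. ∎

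The next lemma is a form of the standard device of averaging over blocks and sampling with a shared seed (see Hopkins et al., 2025).

**Lemma 2 (Averaging).** Suppose a procedure on $n_0$ private points draws a symbol from a finite set $\mathcal S\cup\{\star\}$, and each symbol in $\mathcal S$ determines the output given the pilot. For every $B$ there is a procedure on $Bn_0$ points that, under every $P$, has the same joint law of pilot and output and has disagreement probability at most $\mathbb P[\star]+|\mathcal S|/\sqrt B$.

*Proof.* On each of $B$ disjoint blocks, compute the law of the symbol given that block and the pilot. Average these laws, and draw a symbol by inverting the cumulative distribution at a shared uniform variable. If the symbol is $\star$, pick a block with probability proportional to its probability of $\star$, and draw from that block's output law conditioned on $\star$. The result has the law of a run on a uniformly chosen block, which proves the first claim.

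Given the pilot, each of the $|\mathcal S|$ nontrivial cumulative probabilities is an average of $B$ i.i.d. variables in $[0,1]$. Its expected absolute difference between the analysts is at most $1/\sqrt B$. Their symbols differ only if the shared uniform falls between some such pair of values. Equal symbols other than $\star$ give equal outputs. ∎

### A.3 Proof of Theorem 2

**Lower bound.** For each assignment of labels to the two samples and the pilot, and each $y$, consider the probabilities over $r$ of three events:

- the analysts agree;
- they agree and $y\in\mathcal C_V(x)$;
- they disagree and $y\in\mathcal C_V(x)$.

These form a finite family of functions of $z$, and the first two kinds are agreement functionals. Apply Theorem 1 and average the limits over $\mathcal D,\mathcal D'\sim P^{\otimes n}$. Since $P\in\mathcal P$, all coordinates are almost surely distinct. Call the results $h_0(w)$, $h_y(w,x)$ and $\bar g_y(w,x)$.

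They satisfy $0\le h_y\le h_0$ and $0\le\bar g_y\le1-h_0$. Replicability at every $\phi_jP$ and dominated convergence give $\mathbb Eh_0(W)\ge1-\rho$. By Theorem 1(b), $h_y(w,x)$ depends on $x$ only through the order type of $(w,x)$.

Define a mixture as follows. With probability $1-h_0(w)$ choose $\star$ and use $g=\bar g_y/(1-h_0)$. Otherwise draw a uniform $U$ and use the rank rule $\{y:h_y(w,x)>Uh_0(w)\}$. This is a $\rho$-mixture with inclusion probabilities $h_y+\bar g_y$.

By dominated convergence, its coverage and size are the limits of those of $\mathcal A$ under $\phi_jP$, averaged over $\phi_j$. Its coverage is therefore at least $p$, and $\sup_\phi\operatorname{size}_{\phi P}(\mathcal A)\ge\Lambda_{m,\rho}(P)$.

**Upper bound.** Take a $\rho$-mixture with coverage at least $p$, and fix $\epsilon\in(0,1)$. We modify it in four steps.

*Slack.* With probability $\epsilon$, use the rank rule that returns all labels. Now the coverage exceeds $p$, and $\mathbb P[\star]<\rho'$ for some $\rho'<\rho$. The size grows by at most $\epsilon K$.

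*Invariance.* Draw $k$ private reference inputs. Replace $\sigma(\cdot\mid W)$ by its conditional expectation under $P$, given the pilot labels and the order type of the pilot and reference inputs. Replace $g(W,X,y)$ by its conditional expectation given the same information with $X$ included in the order type. On $\star$, deploy the labels for which this last quantity exceeds a uniform variable.

Let $\bar F$ be the average of the $d$ marginal distribution functions. For any coordinate $\xi$ of the pilot or the test input, the fraction of reference coordinates below $\xi$ tends to $\bar F(\xi)$, and $\xi=\bar F^{-1}(\bar F(\xi))$ almost surely. So the two filtrations determine $W$ and $(W,X)$ in the limit. By martingale convergence, the new kernels tend to the old ones almost surely.

Fix $k$ so large that both strict inequalities persist and the size changes by at most $\epsilon$. The resulting rule reads only labels and order types, so it performs identically under all $\phi P$.

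*Guarantees under every law.* Run this rule in $H$ independent trials on private data, each with its own mock pilot, reference inputs and test pair. Return all labels if more than $\alpha(H+1)-1$ trials miss their label, or if more than $\rho'(H+1)-1$ trials choose $\star$. Otherwise run the rule on the real pilot with fresh reference inputs.

Under any law, the real run and the $H$ trials are exchangeable. A final miss requires that the real run misses and that at most $\alpha(H+1)$ of the $H+1$ runs miss. This has probability at most $\alpha$. Likewise, $\star$ is used with probability at most $\rho'$. Under $\phi P$, the probability of the fallback does not depend on $\phi$ and tends to zero as $H\to\infty$. Choose $H$ to make it at most $\epsilon$.

*Replication.* Apply Lemma 2 with $|\mathcal T|/\sqrt B\le\rho-\rho'$. The result lies in $\mathfrak A(n,m,\rho)$ for some $n$. Under every $\phi P$, its size exceeds that of the original mixture by at most $(2K+1)\epsilon$. ∎

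### A.4 Proof of Corollary 1

Adjoin an independent $c\sim\mathrm{Unif}[0,1/2]$ to the seed, and put
$$\chi_c(t)=c+\frac1{2(1+e^t)}.$$
Each analyst applies the given procedure, with its original seed, to the images of its data under $\chi_c$. Use a test block of length two and
$$\Gamma=\mathbf 1\{\chi_c(x_1)\in\mathcal C_V,\ \chi_c(x_2)\notin\mathcal C_V\}.$$

Fix the private indices in $\bar\Psi$. The variable $c$ and the first analyst's transformed data have a joint density and are independent of the original seed. So $c$ has a conditional density given everything that determines $\mathcal C_V$. By Lebesgue's density theorem, $\mathcal C_V$ almost surely has density $0$ or $1$ at $c$.

For uniform $u\in[0,1]$ and $l\ge0$, the point $\chi_c(l+u)$ lies in $[c,c+e^{-l}]$ and has density at most $8e^{l+1}$. As $l\to\infty$, its probability of lying in $\mathcal C_V$ therefore converges to that value $0$ or $1$. Hence $\bar\Psi\to0$ as both test indices grow, and Lemma 1 gives $\psi=0$.

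Now let $P$ be the image of $\mathrm{Unif}[0,1]$ under $\chi_c\circ\phi_j$. This is a random absolutely continuous law on $[0,1]$. Averaging $\Psi(\phi_jz)$ over i.i.d. uniform coordinates gives
$$\mathbb E\big[\mathbf 1\{V\equiv V'\}\,P(\widehat{\mathcal C})\,(1-P(\widehat{\mathcal C}))\big]\to0.$$
By Markov's inequality and replicability, the probability in the statement, averaged over $(c,\phi_j)$, is at most $\rho+o(1)$. ∎

### A.5 Proof of Corollary 2

Fix $P$ with a positive conditional response density. Adjoin to the seed the covariates of both analysts and the test covariate $X$, drawn i.i.d. from $P_X$. Each analyst reads only its own covariates. The real coordinates are now the responses. Take
$$\Gamma(v,y,r)=\mathbf 1\{y\in\mathcal C_v(X),\ \operatorname{Leb}(\mathcal C_v(X))<\infty\}.$$
The intersection of a set of finite measure with $[l,l+1]$ has measure tending to zero. Dominated convergence and Lemma 1 give $\psi=0$.

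Let $P_j$ be the product of $P_X$ and the image of $\mathrm{Unif}[0,1]$ under $\phi_j$. Validity and replicability under $P_j$, averaged over $\phi_j$, give
$$1-\alpha\le\rho+o(1)+\mathbb P\big[\operatorname{Leb}(\widehat{\mathcal C}(X))=\infty\big].$$
So the last event has positive probability under some realization of $P_j$. Since $\phi_j$ is a piecewise translation, $P_j\ll P$. The event therefore has positive probability under $P$. ∎

## B Proof of Theorem 3

*(i)* The left side of the inequality in step (2) is nondecreasing in $J$. A test score in $(W_{(j-1)},W_{(j)}]$ is thus covered exactly when
$$N_{j-1}+U(N_j-N_{j-1}+1)\le p(n+1).$$
Condition on the pilot and on the bin counts of all $n+1$ scores. The test score falls in each bin with probability proportional to its count, so the left side is uniform on $[0,n+1]$.

*(ii)* Put $G_j=F(W_{(j)})$, so that $G_1,\dots,G_\ell$ are uniform order statistics, $G_0=0$ and $G_{\ell+1}=1$. Define
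$$H_j=(1-U)G_{j-1}+UG_j,\qquad \widehat H_j=\frac{(1-U)N_{j-1}+U(N_j+1)}{n+1}.$$
Then $|\widehat H_j-H_j|\le e:=\|\widehat F_n-F\|_\infty+1/(n+1)$, where $\widehat F_n$ is the empirical distribution function. Let $e_M$ be the largest value of $e$ among the $M$ analysts. It is independent of $(W,U)$. All analysts agree unless some $H_j$ lies within $e_M$ of $p$.

Given the pilot, $H_j$ is uniform on the $j$th gap. So the expected number of $H_j$ in an interval $I$ is $\int_I\mathbb E[1/D(z)]\,dz$, where $D(z)$ is the length of the gap containing $z$.

A gap of length $D$ between two pilot points has intensity $\ell(\ell-1)(1-D)^{\ell-2}$, and it contains $z$ for a set of left endpoints of measure at most $D$. Such gaps contribute at most
$$\int_0^1\ell(\ell-1)(1-D)^{\ell-2}\,dD\le\ell$$
to $\mathbb E[1/D(z)]$. If $|z-p|\le\alpha_0/2$, an end gap containing $z$ has length at least $\alpha_0/2$. The failure probability given $e_M$ is therefore at most $2e_M(\ell+2/\alpha_0)$. This bound exceeds one when $e_M>\alpha_0/2$, so it always holds.

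The inequality $\mathbb P[\|\widehat F_n-F\|_\infty>u]\le2e^{-2nu^2}$ (Massart, 1990) and a union bound show that the largest of the $M$ squared deviations has mean at most $(1+\log2M)/(2n)$. Hence, for $M\ge2$,
$$\mathbb Ee_M\le\sqrt{\frac{1+\log 2M}{2n}}+\frac1{2\sqrt n}\le\frac32\sqrt{\frac{\log 2M}{n}}.$$

*(iii)* If $J\ge1$ then $G_{J-1}\le H_J\le p+e$. If $J\le\ell$ then $G_{J+1}\ge H_{J+1}>p-e$. Let $R_+$ be the distance from $p+e$ to the next grid point on its right, and $R_-$ the distance from $p-e$ to the next on its left. Set a distance to zero if its starting point is outside $(0,1)$. Then
$$|G_J-p|\le e+\max\{R_+,R_-\}.$$
Since $\mathbb P[R_\pm>u\mid e]\le(1-u)^\ell$, we have $\mathbb ER_\pm^2\le2/(\ell+1)^2$. Massart's inequality gives $\mathbb Ee^2\le3/n$. The claim follows from $(G_J-p)^2\le2e^2+2R_+^2+2R_-^2$. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 4

Let $\mathcal C^*(x)=\{y:F(x_y)\le p\}$, which has coverage $p$. Under Assumption 1, every set map $\mathcal C$ satisfies
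$$t\{\operatorname{size}(\mathcal C)-\operatorname{size}(\mathcal C^*)\}-\{\operatorname{cov}(\mathcal C)-p\}=\mathcal E(\mathcal C):=\mathbb E\sum_y|\eta_y(X)-t|\,\mathbf 1\{y\in\mathcal C(X)\triangle\mathcal C^*(X)\}. \tag{2}$$
Labels outside $\mathcal C^*$ have $\eta_y\le t$ and carry total probability $\alpha$, so $t\ge\alpha/K$. Labels inside have $\eta_y\ge t$, so $t\le1$. It follows that $\operatorname{size}(\mathcal C^*)=\Lambda^*(P)$, and that every valid procedure or mixture has excess size at least $\mathbb E\mathcal E(\widehat{\mathcal C})$.

**Upper bound.** Let $u=|F(\tau)-p|$. On $\mathcal C_\tau\triangle\mathcal C^*$ we have $|\eta_y-t|\le Lu$, and this set contains the true label with probability $u$. If $Lu\le t/2$, its expected size is at most $2u/t$. Otherwise its size is at most $K\le2KLu/t$. In both cases $\mathcal E(\mathcal C_\tau)\le2KL^2u^2/t$. By (2), a threshold rule with coverage exactly $p$ has excess size $O(\mathbb E(F(\tau)-p)^2)$.

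If $n\rho^2\ge\max\{m,(16/\alpha)^2\}$, run PiCal with $\ell=\min\{m,\lfloor\rho\sqrt n/8\rfloor\}$. Theorem 3(ii) bounds the disagreement by $4(\ell+2/\alpha)/\sqrt n\le\rho$. Part (iii) gives excess size $O((1+m)^{-2}+(n\rho^2)^{-1})$, which is the claimed order in this regime.

Otherwise, use all $m$ pilot scores and output $W_{(J)}$ with $J=\lfloor p(m+1)+U\rfloor$. The analysts always agree. Given $J$, the coverage has mean $J/(m+1)$ and variance at most $1/(4(m+2))$. Hence $\mathbb EF(\tau)=p$ and $\mathbb E(F(\tau)-p)^2\le1/(m+1)$. This is $O((1+m+n\rho^2)^{-1})$ in this regime.

**The hard family.** Let $\gamma=(1-2\alpha)/6$, $Z\sim\mathrm{Unif}(0,1)$ and $X_y=Z+y$. For $|\theta|\le\gamma/2$ define $P_\theta$ by
$$\eta_2=\tfrac12-\gamma-\gamma Z+\theta,\qquad\eta_1=1-\eta_2,\qquad\eta_y=0\quad(y\ge3).$$
Then $\alpha+\gamma/2\le\eta_2<1/2$. Let $q_\theta\in(0,1)$ solve $\int_{q_\theta}^1\eta_2(z)\,dz=\alpha$, and put $t=\eta_2(q_\theta)$.

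The ratio $(\eta_y-t)/(p-F(X_y))$ is nonnegative. It is at most $2/\gamma$ for $y=1$, at most $\gamma/\alpha$ for $y=2$, and at most $1/\alpha$ for $y\ge3$. So $P_\theta$ and all its rescalings lie in $\mathcal R_L$. Also $1-q_\theta\ge2\alpha$, and therefore
$$\frac{dq_\theta}{d\theta}=\frac{1-q_\theta}{\eta_2(q_\theta)}\ge4\alpha.$$
If $E\subseteq(0,1)$ is the set of $z$ at which $\mathcal C$ includes label $2$, then
$$\mathcal E(\mathcal C)\ge\gamma\int_{E\triangle(0,q_\theta]}|z-q_\theta|\,dz\ \ge\ \frac\gamma4\big(\operatorname{Leb}(E)-q_\theta\big)^2. \tag{3}$$

**The first term.** Put $u=\min\{q_0,1-q_0,1/8\}/(m+1)$. With probability at least $3/4$, no pilot value of $Z$ lies in $[q_0-u,q_0+u]$. Every rank rule is then constant on this interval, and (3) gives $\mathcal E\ge\gamma u^2/2$ under $P_0$.

A $\rho$-mixture uses a rank rule with probability at least $1/2$, so both events occur with probability at least $1/4$. Hence $\Lambda_{m,\rho}(P_0)-\Lambda^*(P_0)\ge\gamma u^2/8$. Since $\Lambda^*$ is invariant under rescaling, Theorem 2 gives a lower bound of order $(1+m)^{-2}$.

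**The second term.** We adapt the coin argument of Impagliazzo et al. (2022) and Papamichalis et al. (2026) to shared information that depends on the parameter.

One observation has Fisher information $\mathbb E[1/(\eta_1\eta_2)]\le I:=2/\alpha$. Let $\theta_0=c/\sqrt{1+m+n\rho^2}$ with $c=\min\{\gamma/2,\,1/(12\sqrt I)\}$. Let $f_\theta$ be the density of the pilot. Let $\nu$ be the product of the seed law and the measure with density $\inf_{|\theta|\le\theta_0}f_\theta$. Since $\int|\partial_\theta f_\theta|\le\sqrt{mI}$, the mass of $\nu$ is at least $1-2\theta_0\sqrt{mI}\ge1/2$.

For the deployed set $E$, put $h(\theta)=\mathbb P_\theta[\operatorname{Leb}(E)>q_0\mid W,r]$. This is a polynomial in $\theta$. Its derivative is the covariance of an indicator with the score of $n$ observations, so $|h'|\le\sqrt{nI}/2$. For $|\theta|\le\theta_0$, the measure $\nu$ is bounded by the law of $(W,r)$. Replicability therefore gives $\int2h(1-h)\,d\nu\le\rho$.

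Let $\Phi(h)=3h^2-2h^3$, so that $\Phi'(h)=6h(1-h)$. Then
$$\int\big[\Phi(h(\theta_0))-\Phi(h(-\theta_0))\big]\,d\nu\le3\theta_0\rho\sqrt{nI}\le\frac14.$$
Put $b_+=\mathbb P_{\theta_0}[\operatorname{Leb}(E)\le q_0]$ and $b_-=\mathbb P_{-\theta_0}[\operatorname{Leb}(E)>q_0]$. Since $\Phi(h)\le2h$ and $1-\Phi(h)\le2(1-h)$, the left side is at least $1/2-2(b_++b_-)$. Thus $\max\{b_+,b_-\}\ge1/16$.

On the corresponding event, $|\operatorname{Leb}(E)-q_{\pm\theta_0}|\ge4\alpha\theta_0$. By (3), the excess size under one of $P_{\pm\theta_0}$ is at least $\gamma\alpha^2\theta_0^2/4$. This has order $(1+m+n\rho^2)^{-1}$. ∎

### C.2 Proof of Proposition 1

**Necessity.** Apply Theorem 1 with $\Gamma(\tau,x)=\mathbf 1\{x\le\tau\}$ and data uniform on $[0,1]$. Fix $0<x_1<p-\varepsilon$ and $p+\varepsilon<x_2<1$. Under the rescaled law, an accurate threshold satisfies $\phi_j(x_1)\le\tau<\phi_j(x_2)$.

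Suppose no pilot point lies in $[x_1,x_2]$. The probability that the analysts agree on such a threshold then tends to $\psi(s,s',w,x_1)-\psi(s,s',w,x_2)$, which is zero by Theorem 1(b). So in the limit, on this pilot event, the analysts disagree or the first threshold is inaccurate. Hence $(1-x_2+x_1)^m\le\rho+\delta$. Let $x_2-x_1\downarrow2\varepsilon$.

**Sufficiency.** Choose $\varepsilon'\in(0,\varepsilon)$ with $(1-2\varepsilon')^m<\rho+\delta$. Output the first pilot score at which $|\widehat F_n-p|\le(\varepsilon+\varepsilon')/2$. If there is none, output the private empirical $p$-quantile with probability $\rho/(\rho+\delta)$, and a fixed constant otherwise. Treat the private quantile as the symbol $\star$.

The event $\|\widehat F_n-F\|_\infty\le(\varepsilon-\varepsilon')/2$ has probability tending to one, uniformly in $F$. On this event, for large $n$, a selected pilot score and the private quantile are both accurate. Moreover, the search fails only if no pilot score has $|F-p|\le\varepsilon'$, which has probability $(1-2\varepsilon')^m$.

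For large $n$, therefore, $\mathbb P[\star]<\rho$ and the probability of an inaccurate output is below $\delta$, uniformly in $F$. Lemma 2 completes the construction. ∎
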